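# Exact thresholds for localization in the large deviations of the Anderson model on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when exponentially rare samples of a sparse disordered Hamiltonian can have localized eigenstates. For uniform on-site disorder of any width $W$, on any locally tree-like graph of bounded degree, we prove that it is superexponentially unlikely for a positive fraction of the states to be localized with tails of exponentially growing $\ell^1$ weight. We apply this to random regular graphs of connectivity $K+1\ge3$, measuring localization by the mean inverse participation ratio, and obtain two exact thresholds. (i) Localization somewhere in the spectrum has probability at least $e^{-O(N)}$ if and only if $W>(\sqrt K-1)^2$. For $W<2(K-1)-1/(K-1)$, the energies where it has such a probability are exactly $K+1-W/2<|E|<2\sqrt K+W/2$. (ii) At the band centre the threshold is $W=2(K-1)$. Below the respective threshold, localization is absent in every ensemble of relative entropy $O(N)$, whatever its correlations. This includes the ensembles that govern the rate function for the number of eigenvalues in an interval.

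---

Large deviation theory describes a random matrix through its rare samples. For rotationally invariant ensembles these are understood through Dyson's Coulomb gas [1,2], and conditioning on the eigenvalues leaves the law of the eigenvectors unchanged. Sparse matrices are different, because their eigenvalues and eigenvectors are dependent. Metz and Pérez Castillo [3] used the replica method to compute the rate function, at speed $N$, for the number $\mathcal I_N$ of eigenvalues of a sparse graph in an interval. They related its shape to the localized or extended character of the eigenstates. Away from its minimum, however, a rate function is determined by atypical samples, in which the site energies are correlated with one another and with the graph. These samples need not be in the same phase as typical ones.

Much is known about typical samples of the Anderson model on regular trees and graphs [4]. Klein proved that extended states persist at weak disorder [5], and Aizenman, Sims and Warzel allowed weak correlations [6]. Aizenman and Warzel discovered delocalization by rare resonances. For bounded independent potentials of range less than $(\sqrt K-1)^2$, they found absolutely continuous spectrum at the band edges [7,8]. Recent work treats the whole spectrum at sufficiently weak disorder [9,10], the mobility edge at large connectivity [11,12], and bulk level statistics at weak disorder [13]. These results assume independent or weakly dependent site energies, a property that conditioning on an event of probability $e^{-O(N)}$ can destroy. Large deviation principles for local statistics [14,15] apply to such conditioning, but they do not identify the phase.

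In this paper we prove a restriction on localized states that survives every conditioning of this kind, at any disorder strength. We then apply it to two questions on random regular graphs: (i) at which energies a large deviation can produce localization, and (ii) when it can do so at the band centre. In both cases explicit rare samples show that the thresholds are exact. The physical mechanism is the resonance mechanism of [7,8]. The new ingredient is a multiscale volume estimate, which shows that avoiding the resonances costs entropy of order $N$ at each of arbitrarily many energy scales.

We consider $H=A+V$, where $A$ is the adjacency matrix of a graph on $N$ vertices and the site energies $V_x$ are independent and uniform in $[-W/2,W/2]$, with $W>0$. The eigenvalues $\lambda_k$ are almost surely simple. With $\psi_k$ the normalized eigenvectors, the mean inverse participation ratio in an interval $J$ is

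$$Y_N(J)=\frac1N\sum_{\lambda_k\in J}\sum_x\psi_k(x)^4 .\tag{1}$$

It stays away from zero precisely when order $N$ states in $J$ each have a weight of order one on some site.

For a vector $\psi$ and an oriented edge $e=(v,v')$, put $b_e=|\psi(v)|+|\psi(v')|$. Given a centre $x$, write $|e|=\operatorname{dist}(x,v)$, and let $B_\varrho(x)$ be the ball of radius $\varrho$. Let $\partial\Omega$ denote the set of edges leaving a vertex set $\Omega$.

We call $x$ an *$(\alpha,\beta,\varrho)$-trap* if $B_{3\varrho}(x)$ is a tree and there are a real unit vector $\psi$ and a real $\lambda$ such that $\|(H-\lambda)\psi\|\le1/\varrho$, $\psi(x)^2\ge\alpha$, and

$$\sum_{e\in\partial\Omega}\beta^{-|e|}\,b_e\ge\alpha\quad\text{for every connected }\Omega\text{ with }x\in\Omega\subset B_\varrho(x).\tag{2}$$

A trap thus carries a localized state whose $\ell^1$ weight grows at rate $\beta$ across every surrounding cut.

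**Theorem 1.** *For all $c\ge2$, $W>0$, $\alpha\in(0,1)$, $\beta>1$ and $B>0$, there is $\varrho$ with the following property. On every graph with $N$ vertices and degrees at most $c$,*

$$\operatorname{Prob}\big[\text{there are at least }\alpha N\ (\alpha,\beta,\varrho)\text{-traps}\big]\le e^{-BN}.$$

All proofs are in the Supplemental Material, and we only outline this one here. Following an idea from inverse spectral constructions [16,17], we use the energies of the localized states as coordinates. By (2), each state overlaps many others in its own energy window, and a packing argument organizes these overlaps into weighted links. Level repulsion forces the two ends of every link to differ in some binary digit of their energies, at a controlled position. For random digits, the probability that all the links separate so early is exponentially small in $N$. The argument can then be restarted at a finer scale, as often as we wish.

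We now take the graph to be uniformly random among those of connectivity $c=K+1\ge3$, with $N$ even. We say that localization in $J$ has *infinite cost* if

$$\lim_{N\to\infty}\frac1N\ln\operatorname{Prob}[Y_N(J)\ge\gamma]=-\infty\quad\text{for every }\gamma>0 .\tag{3}$$

It has *finite cost* if, for some $\gamma,B>0$, this probability is at least $e^{-BN}$ for all large $N$.

The first application locates the mobility edge of the large deviations. Define

$$\Lambda_W=\Big\{E:\ K+1-\frac W2<|E|<2\sqrt K+\frac W2\Big\},\qquad W_1=2(K-1)-\frac1{K-1}.\tag{4}$$

**Theorem 2.** *Let $J$ be an interval of positive length.*

*(a) For any $W>0$, localization in $J$ has finite cost if $J$ meets $\Lambda_W$.*

*(b) If $W<W_1$ and $J$ does not meet $\Lambda_W$, it has infinite cost.*

*In particular, localization in $J=\mathbb R$ has infinite cost for $W\le(\sqrt K-1)^2$ and finite cost for $W>(\sqrt K-1)^2$.*

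The last statement follows because $\Lambda_W$ is empty exactly when $W\le(\sqrt K-1)^2$, and this number is less than $W_1$. The constant that appears in [7,8] as a sufficient condition at the band edges is therefore the exact threshold for the whole spectrum, once exponentially rare samples are admitted.

The second application concerns the windows $[-L,L]$ studied in [3].

**Theorem 3.** *If $W<2(K-1)$, localization in $[-L,L]$ has infinite cost for every $0<L<K-1-W/2$. If $W>2(K-1)$, it has finite cost for every $L>0$.*

The rare samples in Theorem 2(a) have most site energies near one end of the box. Those in Theorem 3 are bipartite graphs with most site energies near $W/2$ on one side and near $-W/2$ on the other. Their localization follows from Aizenman's fractional moment argument [18]. For $c=3$ the two thresholds are $3-2\sqrt2\simeq0.172$ and $2$. Typical samples localize at the band centre only at a much larger disorder, quoted in [3] as $W_c\simeq17.5$.

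We next state what this implies for conditioned ensembles.

**Corollary 4.** *Let $\mathbb Q_N$ be laws of the graph and the site energies whose relative entropy with respect to the original ensemble is $O(N)$. Whenever localization in $J$ has infinite cost, $Y_N(J)\to0$ in $\mathbb Q_N$-probability. If $W\le(\sqrt K-1)^2$, the operator on the infinite tree given by any local weak limit of $\mathbb Q_N$ almost surely has no eigenvalues.*

This covers the ensembles of [3], reweighted by $e^{-y\mathcal I_N}$, for every real $y$. It also covers conditioning on any event of probability at least $e^{-O(N)}$. For $W\le(\sqrt K-1)^2$, the samples that determine the finite part of the rate function therefore have a vanishing fraction of localized states.

Finally, we note the limits of these results. They exclude localized states, but not singular continuous spectrum. For $W\ge W_1$ they determine only part of the phase diagram. They rely on on-site disorder and bounded degrees, so they do not cover the Erdős–Rényi example of [3]. The true speed of the decay in (3) remains open.

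---

# Supplemental Material

## I. Two estimates on a single edge

In Sections I–IV, constants $C$ depend only on $c,W,\alpha,\beta$. Decreasing $\beta$ weakens (2), so we assume $\beta\le2$. The radius $\varrho$ is chosen last. It is large in terms of the finitely many depths and energy scales used below, none of which depends on $N$ or on the graph.

A *mode* for $V$ is a pair $(\psi,\lambda)$ with $\psi$ a real unit vector and $\|(H-\lambda)\psi\|\le1/\varrho$. Necessarily $|\lambda|\le C$.

Let $e=(v,v')$ be an oriented edge such that $B_{\varrho+1}(v')$ is a tree. Put $\phi_e(u)=(1-\operatorname{dist}(u,v')/\varrho)_+$ on the side of $v'$ in this tree, and $\phi_e=0$ elsewhere. For modes $\psi,\psi'$ define

$$w_e=|\psi(v)\psi(v')|,\qquad m_e^2=\sum_u\phi_e(u)\psi(u)^2+\varrho^{-1/2},$$

$$[\psi,\psi']_e=\psi(v)\psi'(v')-\psi(v')\psi'(v).$$

The eigenvalue equation at $v'$ gives

$$b_e^2\le C\sum_{u\in B_1(v')}\phi_e(u)\psi(u)^2+C\varrho^{-2}\le Cm_e^2 .\tag{S1}$$

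An *antichain* at $x$ is a set of edges oriented away from $x$, none of which lies beyond another. The sets $\partial\Omega$ in (2) are antichains. The functions $\phi_e$ of an antichain have disjoint supports. Hence, at the depths we use,

$$\sum_{e\in\text{antichain}}m_e^2\le2 .\tag{S2}$$

Let $(\psi,\lambda)$ and $(\psi',\lambda')$ be modes for $V$ and $V'$. Summation by parts gives

$$\sum_u\phi_e\,(\psi'A\psi-\psi A\psi')=\sum_{\{u,u'\}}\big(\phi_e(u')-\phi_e(u)\big)[\psi,\psi']_{(u,u')},$$

where the right sum runs over edges. Edges other than $e$ contribute at most $c/\varrho$ in total. Therefore

$$[\psi,\psi']_e=\sum_u\phi_e\,(\lambda-V-\lambda'+V')\psi\psi'+O(1/\varrho).\tag{S3}$$

In particular, if $r\ge\varrho^{-1/2}$, $|\lambda-\lambda'|+\|V-V'\|_\infty\le r$ and $w_e(\psi)>0$, then

$$\left|\frac{\psi'(v')}{\psi(v')}-\frac{\psi'(v)}{\psi(v)}\right|\le\frac{Cr\,m_e(\psi)\,m_e(\psi')}{w_e(\psi)} .\tag{S4}$$

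Call $e$ *$\delta$-nodal* for $\psi$ if the smaller of $|\psi(v)|,|\psi(v')|$ is at most $\delta$ times the larger.

**Lemma 1.** *Let $\delta\le1/2$, and let $(\psi_j,\lambda_j)$ be modes for the same $V$ whose energies are pairwise at least $\delta$ apart. If $\varrho$ is large in terms of $\delta$, then*

$$\sum_j\frac{b_e(\psi_j)^2}{m_e(\psi_j)^2+w_e(\psi_j)/\delta}\le C\ln(1/\delta).$$

*If $e$ is $\delta$-nodal for every $\psi_j$, then $\sum_jb_e(\psi_j)^2/m_e(\psi_j)^2\le C$.*

*Proof.* There are at most $C/\delta$ modes. Denote the denominator by $z_j^2$, and put $p_j=\psi_j(v)/z_j$ and $q_j=\psi_j(v')/z_j$. Divide the modes into $O(\ln(1/\delta))$ classes: those with $|q_j|\le\delta|p_j|$, those with $|p_j|\le\delta|q_j|$, and the rest according to the dyadic range $t<|q_j/p_j|\le2t$. In every class,

$$\max_j|p_j|\cdot\max_j|q_j|\le C\delta .$$

For the first two classes this follows from (S1). For the others, $|p_jq_j|\le\delta$ gives $p_j^2\le\delta/t$ and $q_j^2\le2t\delta$.

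Consider the Gram matrix of the vectors $\chi_j=\sqrt{\phi_e}\,\psi_j/z_j$ in one class. Its diagonal entries are at most $1$. By (S3), its other entries are

$$\frac{p_jq_k-q_jp_k}{\lambda_j-\lambda_k}+O(\varrho^{-1/2}/\delta).$$

The Hilbert inequality of Montgomery and Vaughan [19] states that, for $\delta$-separated points, the matrix with zero diagonal and entries $1/(\lambda_j-\lambda_k)$ has norm at most $\pi/\delta$. The Gram matrix therefore has norm at most $C$, so $\sum_j\chi_j(u)^2\le C$ for every vertex $u$. By (S1), each class contributes at most $C$ to the sum.

In the nodal case only two classes occur, and $z_j\le Cm_e(\psi_j)$ by (S1). ∎

## II. Energies as coordinates

For $a\in(0,1)$, an *$a$-system* on a vertex set $S$ is a family of modes $(\psi_x,\lambda_x)_{x\in S}$ for one potential, such that

$$\psi_x(x)^2\ge a,\qquad\sum_{y\in S\setminus\{x\}}\psi_x(y)^2\le a/2 .\tag{S5}$$

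**Lemma 2.** *(a) Any $n$ modes with distinct centres $x$ and $\psi_x(x)^2\ge a$ contain an $a$-system of size at least $an/8$.*

*(b) Fix $S$ and the potential outside $S$. If two $a$-systems on $S$ have energy vectors in the same cube of side $r\ge1/\varrho$, their potentials satisfy $\|V-V'\|_\infty\le6r/a$. Consequently, given cubes of side $r$ with total volume $\mathcal V$, the conditional probability that some $a$-system on $S$ has its energy vector in one of them is at most $(6/aW)^{|S|}\mathcal V$.*

*Proof.* (a) Keep each centre independently with probability $a/4$. By Markov's inequality, a kept centre violates (S5) with conditional probability at most $1/2$. Delete the violators.

(b) Computing $\langle\psi_x',(H-H')\psi_x\rangle$ gives

$$\Big|\sum_{y\in S}(V_y-V'_y)\psi_x(y)\psi_x'(y)\Big|\le|\lambda_x-\lambda_x'|+2/\varrho\le3r .$$

Choose $x$ maximizing $|V_x-V'_x|$. By (S5), the left side is at least $(a/2)\|V-V'\|_\infty$. Each cube of energies thus corresponds to potentials in a cube of side $6r/a$. ∎

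## III. Removing nodal edges

Estimate (S4) is weak where a mode nearly vanishes. We now move the centres so that nearby edges of this kind are not needed in (2).

Let $h$ be a large integer and $\delta_0=c^{-12h}$. From now on, *nodal* means $\delta_0$-nodal. An $a$-system is *regular* if, for each $x\in S$, the ball $B_{2\varrho}(x)$ is a tree and

$$\sum^{*}_{e\in\partial\Omega}\beta^{-|e|}b_e(\psi_x)\ge\sqrt a\quad\text{for all connected }\Omega\text{ with }x\in\Omega\subset B_{\varrho/2}(x).\tag{S6}$$

The star means that nodal edges with $|e|\le h/2$ are omitted.

**Lemma 3.** *There are $a,\sigma>0$, depending only on $c,W,\alpha,\beta$, with the following property for large $h$. Outside an event of probability at most $2^N(Cc^{-h})^{\alpha^2N/8}$, the presence of $\alpha N$ traps implies that there is a regular $a$-system with $|S|\ge\sigma N$.*

*Proof.* By Lemma 2(a), the traps contain an $\alpha$-system on a set $S_0$ with $|S_0|\ge\alpha^2N/8$. Join two centres if their distance is at most $2h$ and their energies differ by less than $\delta_0$.

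Suppose that at least half of the centres are not isolated. Then this auxiliary graph has at most $3|S_0|/4$ components. We can specify the energies to precision $\delta_0$ by choosing:

- a rooted spanning forest, with at most $c^{2h+1}$ choices per centre;
- one of $C/\delta_0$ grid intervals for each root;
- one of three intervals for each other centre.

The resulting cubes have total volume at most $(Cc^{2h}\delta_0^{1/4})^{|S_0|}=(Cc^{-h})^{|S_0|}$. Lemma 2(b) and a union bound over $S_0$ give the exceptional probability.

Otherwise at least $\alpha^2N/16$ centres are isolated. For each of them, let $\Pi_x$ maximize $\sum b_e(\psi_x)$ among antichains of nodal edges with $|e|\le h$. Isolated centres that use the same edge have $\delta_0$-separated energies. Lemma 1 and (S2) give

$$\sum_x\sum_{e\in\Pi_x}b_e\le\Big(\sum_{x,e}\frac{b_e^2}{m_e^2}\Big)^{1/2}\Big(\sum_{x,e}m_e^2\Big)^{1/2}\le CN .$$

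Hence at least $\alpha^2N/32$ centres satisfy $\sum_{\Pi_x}b_e\le C_1$, with $C_1$ independent of $h$. Choose $n$ with $C_1\beta^{-n}\le\alpha/2$, and then $a$ with $2c^{n+1}\sqrt a<\alpha/2$.

For such a centre $x$, we claim that some $x'\in B_{n+1}(x)$ has $\psi_x(x')^2\ge a$ and satisfies (S6) as a centre for $\psi_x$. Suppose not. Start from $\Omega=B_n(x)$, and treat each of its boundary edges $e_0=(v,v')$ as follows.

- If $b_{e_0}<2\sqrt a$, leave $e_0$ in the boundary.
- Otherwise an endpoint $x'$ of $e_0$ has $\psi_x(x')^2\ge a$, so some $\Omega'\ni x'$ violates (S6). If $v'\notin\Omega'$, then $e_0\in\partial\Omega'$, and we leave it in the boundary. If $v'\in\Omega'$, add to $\Omega$ the part of $\Omega'$ beyond $e_0$.

The edges of the final $\partial\Omega$ that were omitted from the starred sums form a nodal antichain with $n\le|e|\le h/2+n+1\le h$. They contribute at most $C_1\beta^{-n}$ to (2). The other edges contribute at most $2\sqrt a$ for each $e_0$. The total is less than $\alpha$, which contradicts (2) and proves the claim.

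Each new centre $x'$ arises from at most $c^{n+2}$ old ones. Keep one mode for each new centre and apply Lemma 2(a) again. ∎

## IV. Links, and the proof of Theorem 1

Fix $S$ with $|S|\ge\sigma N$, and fix the potential outside $S$. A half-open dyadic cube in $\mathbb R^S$ is *occupied* if it contains the energy vector of a regular $a$-system on $S$, for some values of the potential on $S$. For each occupied cube, choose one such potential and system as its *representative*.

Fix $M$, and let $\delta$ be dyadic with $e^{-Mh}\le\delta\le\delta_0^2$. Put

$$\ell=\lceil\log_\beta(1/\delta)\rceil,\qquad T=\lceil4\ell\log_2c\rceil,\qquad R=\beta^{h/2}.$$

Below, $o(1)$ refers to $h\to\infty$ at fixed $M$. In this limit $\ell$ and $T$ are $O(h)$, while $R$ grows exponentially.

**Proposition 4.** *There is an absolute constant $\kappa>0$ such that the following holds when $h$, and then $\varrho$, are large enough. In every occupied cube $Q_0$ of side $\delta$, the fraction of occupied subcubes of side $2^{-T}\delta$ is at most $e^{-\kappa|S|}$.*

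*Proof.* **Step 1: construction of the links.** We work with the representative of $Q_0$. The *window* of $x$ is the dyadic interval of length $\delta$ that contains $\lambda_x$.

A *link* consists of two distinct centres $x,y$ with the same window, together with a vertex $v$ on their geodesic within distance $\ell$ of both. Its *legs* are the paths from $x$ to $v$ and from $y$ to $v$. Give the links weights $f\ge0$, subject to two constraints for each $x$:

1. The links at $x$ have total weight at most $R\delta$.
2. For every edge $e$, the links whose leg from $x$ contains $e$ have total weight at most $w_e(\psi_x)$.

Choose weights that maximize the total. Let $S'$ be the set of centres at which constraint 1 is strict. We show that $|S'|=o(1)N$.

For $x\in S'$, call $e$ *saturated* if constraint 2 is an equality. Let $\Omega_x$ consist of the vertices of $B_\ell(x)$ reached from $x$ through unsaturated edges. The sets $\Omega_x$ belonging to one window are disjoint. Indeed, two intersecting sets would meet on the geodesic between their centres, and the weight of that link could be increased.

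Every $e\in\partial\Omega_x$ is saturated or has $|e|=\ell$. A leg crosses $\partial\Omega_x$ at most once, so

$$\sum_{e\in\partial\Omega_x\text{ saturated}}w_e(\psi_x)\le R\delta .\tag{S7}$$

Apply (S6) to $\Omega_x$, sum over $x\in S'$, and divide the terms into three groups.

*Terms with $|e|\le h/2$.* These edges are saturated and not nodal. Thus $b_e^2\le4w_e/\delta_0\le4R\delta_0$. They contribute at most $2Nc^{h/2+1}\sqrt{R\delta_0}=o(1)N$.

*Terms with $h/2<|e|<\ell$.* These edges are saturated. Each oriented edge is used by at most one centre per window. Apply Lemma 1 to the even and the odd windows separately, and use (S2) and (S7):

$$\sum b_e\le\Big(\sum\frac{b_e^2}{m_e^2+w_e/\delta}\Big)^{1/2}\Big(\sum\big(m_e^2+w_e/\delta\big)\Big)^{1/2}\le CN\sqrt{\ell R}.$$

After multiplication by $\beta^{-h/2}=1/R$, this is $o(1)N$.

*Terms with $|e|=\ell$.* There are at most $CN/\delta$ of them. By (S1) and (S2), they contribute at most $C\beta^{-\ell}N\delta^{-1/2}\le CN\sqrt\delta$.

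Hence $\sqrt a\,|S'|=o(1)N$.

Now discard all links of weight less than $\delta c^{-3\ell}$. A centre has at most $(2\ell+1)c^{2\ell+1}$ links, so it loses weight at most $\delta$. Let $\mathcal L_0$ be the remaining family.

**Step 2: following the digits.** Let $Q_0\supset Q_1\supset\dots\supset Q_T$ be uniformly random nested dyadic cubes, of sides $r_j=2^{-j}\delta$. The passage from $Q_j$ to $Q_{j+1}$ is given by independent fair signs $\xi=(\xi_x)_{x\in S}$, drawn afresh at each step. If $Q_j$ is occupied, let $\psi_x^j$ be the modes of its representative, and put $u_x^j=\psi_x^j/\psi_x^j(x)$.

We define decreasing families of links $\mathcal L_j$, always with the original weights. Let $g_j(x,y)$ be the total weight of the links of $\mathcal L_j$ between $x$ and $y$, divided by $Rr_j$. Set

$$D_j(x)=\sum_yg_j(x,y),\qquad Z_0=0,\qquad Z_{j+1}(x)=Z_j(x)+\xi_x\,(g_j\xi)_x .$$

By Step 1, $D_0\le1$ and $\sum_xD_0(x)\ge(1-o(1))|S|$.

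If $Q_{j+1}$ is unoccupied, put $\mathcal L_{j+1}=\varnothing$. Otherwise obtain $\mathcal L_{j+1}$ by deleting from $\mathcal L_j$, in this order:

- (i) the links whose two ends have different signs;
- (ii) the links for which $|u_x^{j+1}/u_x^j-1|>1/(2T)$ somewhere on the leg from an end $x$;
- (iii) the links with an end $x$ such that $|Z_{j+1}(x)|>1$.

Rule (ii) ensures that $|u_x^j|\ge|u_x^0|/2>0$ on the legs from $x$ in $\mathcal L_j$. On these legs, therefore,

$$w_e(\psi_x^j)\ge\tfrac a4\,w_e(\psi_x^0).\tag{S8}$$

*Rule (ii) removes little weight.* By Lemma 2(b), the representative potentials of $Q_j$ and $Q_{j+1}$ differ by at most $Cr_j$. By (S4) and (S8), a leg from $x$ that triggers rule (ii) satisfies

$$CTr_j\sum_{e\in\text{leg}}\frac{m_e(\psi_x^j)\,m_e(\psi_x^{j+1})}{w_e(\psi_x^0)}\ge1 .$$

Multiply by the weight of the link and sum over such legs. Constraint 2 cancels the denominator, and (S2) applies at each depth. The weight deleted on account of $x$ is thus at most

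$$CTr_j\sum_{|e|<\ell}m_e(\psi_x^j)\,m_e(\psi_x^{j+1})\le CT\ell r_j .\tag{S9}$$

*Surviving links are light.* Take a link of $\mathcal L_j$ with ends $x,y$, meeting vertex $v$ and weight $f$. By rule (i), its two energies in the representative of $Q_j$ differ by at most $r_j$. Constraint 2 and (S8) give $w_e(\psi_x^j)\ge af/4$ on the leg from $x$. By (S5), $|\psi_y^j(x)/\psi_x^j(x)|\le2^{-1/2}$. Summing (S4) along this leg gives

$$\left|\frac{\psi_y^j(v)}{\psi_x^j(v)}\right|\le2^{-1/2}+\frac{C\ell r_j}{f}.$$

The other leg gives the same bound for the reciprocal ratio. One of the two ratios is at least $1$, so

$$f\le C\ell r_j .\tag{S10}$$

This has two consequences. First, $\mathcal L_T=\varnothing$, because $C\ell r_T<\delta c^{-3\ell}$. Second, a pair of centres has at most $2\ell+1$ links, so

$$g_j(x,y)\le\nu:=C\ell^2/R .\tag{S11}$$

**Step 3: occupation forces a large fluctuation.** Rule (i), together with the halving of $r_j$, replaces $g_j(x,y)$ by $g_j(x,y)(1+\xi_x\xi_y)$. It therefore changes $D_j$ by $Z_{j+1}-Z_j$. The other rules only decrease $D_j$, so $D_j\le1+Z_j$.

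A centre that still has links satisfies $|Z_j|\le1$, and hence $D_j\le2$ everywhere. When rule (iii) first applies to a centre, it lowers $\sum_xD(x)$ by at most $8$. After that, $Z(x)$ stays frozen with $|Z(x)|>1$.

If $Q_T$ is occupied, then so is every $Q_j$. Using (S9), we obtain

$$0=\sum_xD_T(x)\ge(1-o(1))|S|+\sum_xZ_T(x)-\frac{CT^2\ell}{R}|S|-8\|Z_T\|_2^2 .$$

Since $|\sum_xZ_T(x)|\le|S|^{1/2}\|Z_T\|_2$, for large $h$ this forces

$$\|Z_T\|_2^2\ge|S|/100 .\tag{S12}$$

**Step 4: this fluctuation is exponentially unlikely.** We have

$$\|Z_{j+1}\|_2^2-\|Z_j\|_2^2=\xi^{\mathsf T}F_j\,\xi,\qquad F_j=2\operatorname{diag}(Z_j)\,g_j+g_j^2 ,$$

and $F_j$ is determined by $Q_j$. The matrix $g_j$ is symmetric with zero diagonal, and its row $x$ vanishes when $|Z_j(x)|>1$. Moreover $\|g_j\|\le2$, and $\|g_j\|_{\rm HS}^2\le2\nu|S|$ by (S11). It follows that

$$\|F_j\|\le8,\qquad\operatorname{tr}F_j\le2\nu|S|,\qquad\|F_j\|_{\rm HS}^2\le32\nu|S| .$$

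We use the exponential moment form of the Hanson–Wright inequality [20, proof of Theorem 1.1]. For independent fair signs and a real matrix $F$, there is an absolute constant $C_0$ such that

$$\big\langle e^{\theta(\xi^{\mathsf T}F\xi-\operatorname{tr}F)}\big\rangle\le e^{C_0\theta^2\|F\|_{\rm HS}^2}\qquad\text{for }0\le\theta\le1/(C_0\|F\|).$$

Apply it conditionally at each step, with $\theta=1/(8C_0)$. The probability of (S12) is then at most

$$\exp\big(-\theta|S|/100+C\nu T|S|\big).$$

Since $\nu T=o(1)$, the proposition holds with $\kappa=\theta/200$. ∎

*Proof of Theorem 1.* Fix an integer $k$. Start from the largest dyadic $\delta\le\delta_0^2$ and apply Proposition 4 successively $k$ times. Each application multiplies $\ln(1/\delta)$ by at most $C$. All the scales therefore exceed $e^{-Mh}$, for some $M$ that depends on $k$ but not on $h$.

The occupied cubes at the last scale have total volume at most $C^{|S|}e^{-\kappa k|S|}$. Lemmas 2(b) and 3, with a union bound over $S$, bound the probability in Theorem 1 by

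$$2^N(Ce^{-\kappa k})^{\sigma N}+2^N(Cc^{-h})^{\alpha^2N/8},$$

once both brackets are less than $1$. Choose $k$, then $h$, then $\varrho$ large enough to make this at most $e^{-BN}$. ∎

## V. Infinite cost on regular graphs

We show that, in the stated energy ranges, every localized eigenvector centred in a large tree-like ball gives a trap. Define the linear map

$$\mathsf T_t(p,q)=\big(q,\ (tq-p)/K\big).$$

**Lemma 5.** *Suppose either that $|E|+W/2<K-1$, or that $W<W_1$ and $|E|+W/2<K+1$. Then there are $C$ and $\beta>1$ such that $\|\mathsf T_{t_n}\cdots\mathsf T_{t_1}\|\le C\beta^{-n}$ for all $n$ and all $t_i$ in a neighbourhood of $[E-W/2,E+W/2]$.*

*Proof.* In the first case $(|t|+1)/K<1$, so any two steps contract the maximum norm.

In the second case, $\mathsf T_{-t}$ is conjugate to $-\mathsf T_t$ by $\operatorname{diag}(1,-1)$, so we may assume $E\ge0$. Enlarge the interval symmetrically to $[t_-,t_+]$, with length at most $W_1$ and $t_+\le K+1$. Then $t_->1-K$. Put

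$$\mu=\min\Big\{1,\frac{t_-+K-1}2\Big\}\in(0,1],\qquad\|(p,q)\|_\mu=\max\Big\{|p|,\frac{|Kq-\mu p|}{K-\mu}\Big\}.$$

The unit ball has vertices $\pm(1,1)$ and $\pm(-1,1-2\mu/K)$, and

$$\|\mathsf T_t(p,q)\|_\mu=\max\Big\{|q|,\frac{|(t-\mu)q-p|}{K-\mu}\Big\}.$$

We check that this is at most $1$ at the vertices, for $t\in[t_-,t_+]$. At $(1,1)$ the condition is $2\mu+1-K\le t\le K+1$, which holds. At the other vertex it is

$$|(t-\mu)(1-2\mu/K)+1|\le K-\mu .$$

The lower bound follows from $t-\mu\ge\mu+1-K$. For the upper bound, use the identity

$$(K-1+\mu)(1-2\mu/K)+1=K-\mu+2\mu(1-\mu)/K .$$

This settles $\mu=1$. If $\mu<1$, then $t-\mu\le K-1+\mu-1/(K-1)$, and it suffices to note that $2\mu(1-\mu)(K-1)\le K-2\mu$.

Now let $t$ be interior to $[t_-,t_+]$, and suppose that $\mathsf T_t$ preserves the norm of a unit vector $(p,q)$. If $q\ne0$, then $|(t-\mu)q-p|<K-\mu$, which forces $|q|=1$. Hence $(p,q)$ is $\pm(1,1)$ or $\pm(1,0)$. The image of $(1,0)$ is none of these four vectors, and the image of $(1,1)$ is not $\pm(1,1)$. Three steps therefore strictly decrease the norm of every nonzero vector. Compactness makes the decrease uniform on compact subsets of $(t_-,t_+)$. ∎

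Let $J_0$ be a compact set of energies satisfying the hypothesis of Lemma 5. A finite covering makes $C$ and $\beta$ uniform on $J_0$. Let $H\psi=\lambda\psi$ with $\lambda\in J_0$, and suppose that $B_{3\varrho}(x)$ is a tree.

Choose an edge $e_0$ leaving $x$, and set $(p_{e_0},q_{e_0})=(0,-1)$. For each of the $K$ edges $f$ that follow $e=(v,v')$, set $(p_f,q_f)=\mathsf T_{\lambda-V_{v'}}(p_e,q_e)$. Put $j_e=p_e\psi(v')-q_e\psi(v)$. The eigenvalue equation at $v'$ gives $j_e=\sum_fj_f$, and $j_{e_0}=\psi(x)$. Hence, for every $\Omega$ as in (2),

$$|\psi(x)|\le C\sum_{e\in\partial\Omega}\beta^{-|e|}b_e .\tag{S13}$$

For an approximate eigenvector, the same computation gives (S13) with an additional error of at most $Cc^{\varrho}\|(H-\lambda)\psi\|$.

We also need to control short cycles. Fix $\varrho$ and $\gamma'>0$. If $\gamma'N$ of the balls $B_{3\varrho}(x)$ contain a cycle, there are $m=\lfloor\gamma''N\rfloor$ vertex-disjoint cycles of length at most $6\varrho+1$. Here $\gamma''>0$ can be taken so small that they cover at most $N/4$ vertices. In the configuration model, the expected number of such families is at most $C_\varrho^m/m!$, and the probability of a simple graph is bounded below [21]. This event is therefore superexponentially unlikely.

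*Proof of Theorem 2(b) and of the first part of Theorem 3.* Since $\sum_k\psi_k(x)^2=1$,

$$Y_N(J)\le\frac1N\sum_x\max_{\lambda_k\in J}\psi_k(x)^2 .$$

Thus $Y_N(J)\ge\gamma$ implies that at least $\gamma N/2$ sites $x$ have an eigenvector with energy in $J$ and $\psi(x)^2\ge\gamma/2$.

Take $J=J_0$. By (S13), those of these sites whose balls $B_{3\varrho}(x)$ are trees are $(\alpha,\beta,\varrho)$-traps, with $\alpha\le\gamma/4$ independent of $\varrho$. Theorem 1 and the bound on short cycles show that localization in $J_0$ has infinite cost. This proves the first part of Theorem 3.

For Theorem 2(b), fix $\gamma$ and $B$, and divide the complement of $\Lambda_W$ into three parts.

- *The inner part* $|E|\le K+1-W/2-r$. It has infinite cost for every $r>0$, by the preceding paragraph.
- *The two adjacent intervals of length $r$.* If $Y_N\ge\gamma$ on one of them, Lemma 2(a) gives a $(\gamma/2)$-system of size at least $\gamma^2N/32$ with all its energies there. By Lemma 2(b), this has probability at most $2^N(Cr)^{\gamma^2N/32}$, which is less than $e^{-BN}$ for small $r$.
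- *The outer part* $|E|\ge2\sqrt K+W/2$. By Weyl's inequality, it contains no more eigenvalues than $A$ has in $|E|\ge2\sqrt K$. By convergence to the Kesten–McKay law [22], there are fewer than $\gamma N$ of these whenever a large enough fraction of the balls of a large enough radius are trees. This fails with superexponentially small probability.

Since $\gamma$ and $B$ are arbitrary, (3) follows. ∎

*Proof of Corollary 4.* If $\mathbb Q_N$ has relative entropy at most $B_0N$, every event $\mathcal E$ satisfies

$$\mathbb Q_N(\mathcal E)\le\frac{B_0N+\ln2}{-\ln\operatorname{Prob}(\mathcal E)} .\tag{S14}$$

This gives the first statement. It also shows that local limits are supported on the regular tree.

Let $W\le(\sqrt K-1)^2$. The adjacency operator of the tree has norm $2\sqrt K$ and no eigenvalues. Any eigenvalue of the limit operator therefore satisfies $|\lambda|<2\sqrt K+W/2\le K+1-W/2$.

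Suppose that eigenvalues occur with positive probability. The limit is unimodular, so with positive probability some eigenvector is nonzero at the root $o$. There are then $\gamma>0$ and a compact $J_0$ as above such that, with probability at least $3\gamma$, some unit eigenvector has $\lambda\in J_0$ and $\psi(o)^2>\gamma$.

For any $\eta>0$, truncation gives a finitely supported unit vector with $\psi(o)^2>\gamma$ and $\|(H-\lambda)\psi\|<\eta$. The existence of such a vector is an open condition in the local topology. So, for large $N$ and with $\mathbb Q_N$-probability at least $\gamma$, at least $\gamma N$ sites carry such a vector and have a tree as their ball of radius $3\varrho$.

If $\eta$ is small in terms of $\varrho$, the approximate form of (S13) makes these sites traps, with $\alpha$ and $\beta$ independent of $\varrho$. This contradicts Theorem 1 and (S14) when $B>B_0/\gamma$. ∎

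## VI. Rare samples with localized states

We prove Theorem 2(a) and the second part of Theorem 3 together, using the method of [18,23]. In this section constants may depend on everything except $N$, the graph and the vertex.

*The background potential.* For Theorem 2(a), we may assume that $J$ contains a positive energy of $\Lambda_W$, the negative case being analogous. Shrink $J$ to a compact interval of positive length on which $K+1-W/2<E<2\sqrt K+W/2$ and $E>0$. Take $V^0\equiv-W/2$.

For Theorem 3, restrict to bipartite graphs. The configuration model shows that these have probability at least $e^{-CN}$. Take $V^0=\pm W/2$ on the two sides. Shrink $J$ to a compact interval around $0$ on which $W^2/4-E^2>(K-1)^2$.

In both cases, Section V allows us to assume that at least half of the balls of any prescribed radius are trees.

On the covering tree, solving the constant or two-periodic cavity recursion gives a Green function for $A+V^0$ bounded by $C\tau^{\operatorname{dist}(x,y)}$. In the two cases, $\tau$ is the root in $(0,1/K)$ of

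$$\frac1\tau+K\tau=E+\frac W2\qquad\text{or}\qquad\frac1\tau-K\tau=\sqrt{W^2/4-E^2}.$$

Summing over lifts gives $G^0=(E-A-V^0)^{-1}$ on the finite graph. Choose $s\in(0,1)$ with $K\tau^s<1$ throughout $J$. Then $\sum_y|G^0_{xy}|^s\le C_2$ for all $x$ and all $E\in J$.

*The biased law.* Under $\mathbb Q$, let the site energies be independent in $[-W/2,W/2]$, with $U_x=|V_x-V_x^0|$ having density proportional to $(\varepsilon^2+u^2)^{-1}$ on $[0,W]$. For fixed $\varepsilon\in(0,W]$, the density of $\mathbb Q$ with respect to the original law is at most $C^N$. Since $Y_N\le1$, it suffices to bound $\langle Y_N(J)\rangle$ below by a positive constant, where brackets now denote the $\mathbb Q$-average.

Put $U=U_x/\varepsilon$. Uniformly in $\varepsilon$ and in real $\zeta$,

$$\langle|U-\zeta|^{-s}\rangle\ge C^{-1}(1+|\zeta|)^{-s},\qquad\langle U^s|U-\zeta|^{-s}\rangle\le C(1+|\zeta|)^{-s}.$$

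The first bound comes from the event $U\le1$. For the second, split the integral at $|U-\zeta|=(1+|\zeta|)/4$ and use that the density is at most $C/(1+u^2)$.

Let $G=(E-H)^{-1}$. As a function of $V_v$, the entry $G_{xv}$ has the form $\text{const}/(V_v-\zeta)$. Hence

$$\langle U_v^s|G_{xv}|^s\rangle\le C_3\varepsilon^s\langle|G_{xv}|^s\rangle,$$

with $C_3$ independent of $\varepsilon$. These moments are finite for bounded densities and $s<1$ [23]. Fix $\varepsilon$ so that $C_2C_3\varepsilon^s\le1/2$. The identity $G=G^0+G(V-V^0)G^0$ then gives

$$\sum_y\langle|G_{xy}(E)|^s\rangle\le2C_2\qquad(E\in J).\tag{S15}$$

*From Green functions to eigenvectors.* Let $\mu_x$ be the spectral measure at $x$, and put

$$\Phi(E)=\frac{d}{dE}\frac1{G_{xx}(E)}=\frac{\sum_yG_{xy}(E)^2}{G_{xx}(E)^2}.$$

This function does not depend on $V_x$, and $\Phi(\lambda_k)=\psi_k(x)^{-2}$ at the atoms of $\mu_x$. The spectral averaging identity [24] states that $\int_{\mathbb R}\mu_x\,dV_x$ is Lebesgue measure. Therefore

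$$\Big\langle\int_J\Phi^{s/4}d\mu_x\Big\rangle\le C\Big(\int_J\sum_y\langle|G_{xy}|^s\rangle\,dE\Big)^{1/2}\Big(\int_J\langle|G_{xx}|^{-s}\rangle\,dE\Big)^{1/2}\le C .$$

The first factor is bounded by (S15). For the second, $1/G_{xx}=E-V_x-F(E)$, where $F$ is the Stieltjes transform of an atomic measure of mass $c$. Boole's identity $|\{|F|>t\}|=2c/t$ bounds its integral.

It follows that the eigenvectors with $\psi_k(x)^2\le\theta$ contribute at most $C\theta^{s/4}$ to $\langle\mu_x(J)\rangle$.

*There are enough states in $J$.* Choose $v\in(-W/2,W/2)$ such that the interior of $J-v$ meets $(-2\sqrt K,2\sqrt K)$. Suppose that a sufficiently large ball around $x$ is a tree and that the potential on it is sufficiently close to $v$. Polynomial approximation then shows that $\mu_x$ is weakly close to the Kesten–McKay law shifted by $v$, so $\mu_x(J)$ is bounded below.

Under $\mathbb Q$, this potential event has probability bounded below independently of $N$. Hence $\langle\mu_x(J)\rangle\ge p>0$ for at least half of the sites. Choosing $\theta$ with $C\theta^{s/4}\le p/2$ gives $\langle Y_N(J)\rangle\ge\theta p/4$. Localization in $J$ therefore has finite cost. ∎
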